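# Controllability of Large Formations by a Single Radial Interaction Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study formations of identical agents in $\mathbb R^n$, $n\ge 2$, whose only control is one time-varying function of distance, shared by all pairs of agents. For a continuum of agents with a bounded, compactly supported initial density, we determine exactly when the system is approximately path-controllable, in mean position error and with the centroid fixed. The criterion is that an algebra of spherical harmonics generated by the initial density contain the linear functions. For $n=2,3$, it says that the density has no orthogonal symmetry. Under this criterion, one smooth law, independent of the number of agents, approximately steers the distribution of every finite formation that starts near the given density. It does so over every time-varying digraph that remains a sufficiently good expander. The law is open-loop and takes both signs, and we do not bound its size.

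## I. Introduction

Consider $N$ agents $x_1,\dots,x_N\in\mathbb R^n$ placed at the vertices of a time-varying digraph $G(t)$, and let $V_i^-\neq\emptyset$ be the set of out-neighbors of $i$. We are interested in the model

$$\dot x_i=\frac1{|V_i^-|}\sum_{j\in V_i^-}u(t,|x_j-x_i|)\,(x_j-x_i),\tag{1}$$

in which the same function $u$ acts on every edge. There are no labels, leaders or common reference frame. We ask which motions can be produced by a law $u$ that does not depend on $N$.

Chen, Belabbas and Başar [1] gave each edge its own control $u_{ij}$. They proved approximate path-controllability over an open dense set when every maximal strong component has more than $n+1$ vertices. The undirected case is treated in [2], and ensembles of such formations in [3]. Common radial laws are used as equivariant flows in [4]. Agrachev and Letrouit [5] proved controllability of finitely many identical particles for generic equivariant vector fields, and named pairwise interactions and infinite-dimensional state spaces as open directions. If all distances are distinct, a common law can address the links one at a time. Such a law depends on the exact configuration, however, and gives no information as $N\to\infty$.

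For a continuum of agents, the controllability theorems of [6]–[8] use vector fields that depend on absolute position. Goncharova, Pogodaev and Staritsyn [9] study local projected controllability of nonlocal continuity equations, and point out that radial kernels are constrained by the centroid and by symmetry. To our knowledge, no global controllability theorem was available for a continuum driven by radial interactions alone.

Our main contribution is a necessary and sufficient condition for approximate path-controllability of the continuum limit of (1), from a bounded, compactly supported density. Besides the centroid, the obstructions are exactly the proper Laplacian algebras of Mendes and Radeschi [10]. In the plane and in space, the condition is the absence of symmetry. Thus agents spread uniformly over a scalene triangle can be made to approximate any distribution with the same centroid.

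The proof builds a finite formation out of the swarm. We eject a small mass and steer it with the field of the remaining agents. We spread it by an entropy argument, and then gather it into clusters at distinct mutual distances. Each link now has its own range, and hence its own control. The clusters are held as a rigid formation and guide the other agents, much as a maximal component does in [1].

Section II states the main theorem and proves necessity. Section III computes the Lie algebra that acts on distant agents. Section IV proves sufficiency, and Section V concludes. Three lemmas are proved in the Appendix.

## II. Preliminaries and statement of the main result

### A. The continuum model

Throughout, $n\ge2$, $B_r$ is the closed ball of radius $r$ about the origin, and $W_1$ is the Wasserstein distance. For a measure $\nu$, we write $|\nu|$ for its mass and $\|\nu\|_\infty$ for the essential supremum of its density. Let $\mathcal D$ be the set of probability measures with a bounded, compactly supported density and centroid $0$.

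A **gain** is a function $u(t,r)$ such that $K_t(z):=u(t,|z|)z$ is measurable in $t$ and Lipschitz in $z$, with a Lipschitz constant integrable in $t$. For $\mu_0\in\mathcal D$, the continuum model is

$$\partial_tX_t(x)=\int K_t\big(y-X_t(x)\big)\,d\mu_t(y),\qquad \mu_t=(X_t)_\#\mu_0,\quad X_0=\mathrm{id}.\tag{2}$$

The solution is a family of bi-Lipschitz homeomorphisms of $\mathbb R^n$ [11]. Since $K_t$ is odd, $\mu_t\in\mathcal D$. Since there is no drift, trajectories can be concatenated and reparametrized in time.

By Gronwall's inequality, the solution on $\operatorname{supp}\mu_0$ depends continuously on $K\in L^1([0,T];C(B_R))$, for $R$ large. A gain can therefore be replaced by one in $C_c^\infty([0,T]\times(0,\infty))$ at an arbitrarily small error.

**Definition 1.** A **centered path** is a continuous map $\hat X:[0,T]\to L^1(\mu_0;\mathbb R^n)$ with $\hat X_0=\mathrm{id}$ and $\int\hat X_t\,d\mu_0=0$. System (2) is **approximately path-controllable from $\mu_0$** if, for every centered path and every $\epsilon>0$, some gain achieves
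$$\sup_{t\in[0,T]}\|X_t-\hat X_t\|_{L^1(\mu_0)}<\epsilon .$$

### B. The algebra of a distribution

Let $S$ be the unit sphere, with its uniform probability measure, gradient $\nabla_S$ and Laplacian $\Delta_S$. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, also viewed as homogeneous harmonic polynomials [12]. Let $\pi_\ell$ be the orthogonal projection onto $\mathcal H_\ell$, and define $Z_\ell^\theta\in\mathcal H_\ell$ by $\langle P,Z_\ell^\theta\rangle=P(\theta)$. We will use Hobson's formula

$$P(\partial)|x|^{2k}=\frac{2^\ell k!}{(k-\ell)!}\,|x|^{2k-2\ell}P(x),\qquad P\in\mathcal H_\ell,\ k\ge\ell.\tag{3}$$

For $\mu\in\mathcal D$, set

$$E_\ell(\mu):=\Big\{\int f(|y|)\,Z_\ell^{y/|y|}\,d\mu(y)\ :\ f\in C_c(0,\infty)\Big\}.\tag{4}$$

This is the span of the harmonics of degree $\ell$ that occur in the spherical shells of $\mu$. By the Weierstrass theorem, $P\in\mathcal H_\ell$ is orthogonal to $E_\ell(\mu)$ if and only if $\int|y|^{2j}P\,d\mu=0$ for all $j\ge0$.

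**Definition 2.** A **Laplacian algebra** is a unital algebra of polynomial functions on $S$ that is invariant under $\Delta_S$, or equivalently under every $\pi_\ell$. Let $\mathcal A(\mu)$ be the smallest one containing all the $E_\ell(\mu)$. We call $\mu$ **fully asymmetric** if $\mathcal A(\mu)\supset\mathcal H_1$.

These algebras are the restrictions to $S$ of those introduced in [10]. A simple sufficient condition for full asymmetry is that the vectors $\int|y|^{2j}y\,d\mu$ span $\mathbb R^n$, for then $E_1(\mu)=\mathcal H_1$.

**Theorem 1.** *Let $n\ge2$ and $\mu_0\in\mathcal D$. The following are equivalent:*

1. *$\mu_0$ is fully asymmetric.*
2. *System (2) is approximately path-controllable from $\mu_0$.*
3. *The distributions reachable from $\mu_0$ are $W_1$-dense among probability measures with finite first moment and centroid $0$.*

*For $n=2,3$, they are also equivalent to:*

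4. *No orthogonal map other than the identity preserves $\mu_0$.*

The theorem passes to finite formations over graphs that the controller does not know. Let $M(t)$ be the adjacency matrix of $G(t)$, with each row normalized to have sum one.

**Corollary 2.** *Let $\mu_0\in\mathcal D$ be fully asymmetric, $\hat X$ a centered path, and $\epsilon>0$. There are a smooth gain $u$ and a number $\delta>0$ such that the following holds for every $N$. Suppose that $G(t)$ is piecewise constant and*
$$W_1\Big(\tfrac1N\textstyle\sum_i\delta_{x_i(0)},\mu_0\Big)<\delta,\qquad \sup_t\big\|M(t)-\tfrac1N\mathbf 1\mathbf 1^\top\big\|_2<\delta .$$
*Then the empirical measure of (1) stays within $W_1$-distance $\epsilon$ of $(\hat X_t)_\#\mu_0$ on $[0,T]$.*

*Proof.* Take a smooth, compactly supported gain that tracks $\hat X$ within $\epsilon/2$. Write $K_t(z)=\int\hat K_t(\xi)e^{\mathrm i\xi\cdot z}d\xi$, where $\|\hat K_t\|_{L^1}\le C$. The vector $(e^{\mathrm i\xi\cdot x_j})_j$ has norm $\sqrt N$. Replacing $M(t)$ by $\frac1N\mathbf 1\mathbf 1^\top$ in (1) therefore changes the velocities by at most $C\delta$ on average over $i$.

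Couple the initial empirical measure optimally with $\mu_0$, and let $e(t)$ be the mean of $|x_i(t)-X_t(x)|$ under this coupling. Then $e(0)<\delta$ and $\dot e\le C(e+\delta)$. Hence $e<\epsilon/2$ for small $\delta$. ∎

The condition on $M(t)$ is met by regular expanders whose degree depends on $\delta$ but not on $N$ [13].

### C. Fully asymmetric distributions

**Lemma 3.** *Condition 1 of Theorem 1 implies condition 4. For $n=2,3$, the converse holds.*

The proof is in the Appendix. The next lemma shows that only finitely many degrees matter near a given distribution.

**Lemma 4.** *Let $\mu_0\in\mathcal D$ be fully asymmetric. There are $L\geq1$ and $\epsilon_0>0$ with the following property. Suppose that $\mu\in\mathcal D$, that $W_1(\mu,\mu_0)<\epsilon_0$, and that $\pi_\ell(ab)\in E_\ell(\mu)$ for all $\ell\le L$ and all $a,b\in\bigoplus_{j\le L}E_j(\mu)$. Then $E_1(\mu)=\mathcal H_1$.*

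*Proof.* Start from the elements of the spaces $E_\ell(\mu_0)$, and apply the operations $(a,b)\mapsto\pi_\ell(ab)$ repeatedly. The results span $\mathcal A(\mu_0)$, so some $n$ such expressions form a basis of $\mathcal H_1$. Let $L$ bound all degrees occurring in them.

The inputs (4) depend continuously on the measure. The same expressions thus give a basis of $\mathcal H_1$ for $\mu$ near $\mu_0$. By hypothesis, this basis lies in $E_1(\mu)$. ∎

The proof also shows that full asymmetry is a $W_1$-open condition in $\mathcal D$. It is dense, because adding small, balanced bumps on distinct outer shells makes $E_1=\mathcal H_1$.

### D. Invariance of the algebra

**Proposition 5.** *Along every trajectory of (2), $E_\ell(\mu_t)\subset\mathcal A(\mu_0)$ for all $\ell$ and $t$.*

*Proof.* We use the decomposition behind the Reynolds operator of [10]. Write $\mathbb R[x]=\mathcal B\oplus\mathcal N$, where $\mathcal B$ and $\mathcal N$ are spanned by the homogeneous polynomials whose restrictions to $S$ lie in, respectively are orthogonal to, $\mathcal A(\mu_0)$. Both spaces are invariant under $\Delta$, and $\mathcal B\mathcal N\subset\mathcal N$. The identity
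$$2\nabla b\cdot\nabla P=\Delta(bP)-b\Delta P-P\Delta b\tag{5}$$
then gives $\nabla\mathcal B\cdot\nabla\mathcal N\subset\mathcal N$. The measure $\mu_0$ annihilates $\mathcal N$, and we must show that $\mu_t$ does too.

By approximation and concatenation, it suffices to treat a gain that is constant in time and polynomial in $r^2$. The velocity is then $\nabla(W*\mu_t)$ for a radial polynomial $W$. Expanding $W(x-y)$ in zonal harmonics gives
$$W(x-y)=\sum_i b_i(x)b_i'(y)+\sum_i P_i(x)P_i'(y),$$
with $b_i,b_i'\in\mathcal B$ and $P_i,P_i'\in\mathcal N$. Writing $[Q]:=\int Q\,d\mu_t$, we obtain
$$\tfrac d{dt}[Q]=\sum_i[\nabla Q\cdot\nabla b_i]\,[b_i']+\sum_i[\nabla Q\cdot\nabla P_i]\,[P_i'].$$

If $Q\in\mathcal N$, every term has a factor $[P]$ with $P\in\mathcal N$. By induction, the same holds for all derivatives of $[Q]$, so they vanish at $t=0$. Finally, $[Q]$ is analytic in $t$, because (2) is here a polynomial differential equation in $C(\operatorname{supp}\mu_0;\mathbb R^n)$. ∎

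**Remark 1.** Some Laplacian algebras are not algebras of invariants of a group. An example is the algebra of the Hopf fibration $S^{15}\to S^8$ [14]. Proposition 5 therefore contains constraints that symmetry does not explain.

## III. Lie algebra of control vector fields

Fix $\mu\in\mathcal D$, and choose the unit of length so that $\operatorname{supp}\mu\subset B_1$. This choice does not affect the spaces $E_\ell$. We study how $\mu$ acts on distant agents of small total mass.

### A. The frozen system

Let $c\ge2$. A **$c$-gain** is a gain on $[0,1]$ that is piecewise constant in time and has $u(t,\cdot)\in C_c^\infty(3c,\infty)$. Let $h_u$ be the time-one map of the *frozen system*
$$\dot x=\int K_t(y-x)\,d\mu(y).$$
The right-hand sides given by $c$-gains generate a Lie algebra $\mathfrak g_c$ of compactly supported vector fields.

A smooth vector field on $\Omega_c:=\{|x|>4c\}$ is **available** if it is a $C^\infty_{\rm loc}(\Omega_c)$-limit of elements of $\mathfrak g_c$. The available fields form a closed Lie algebra. Below, a *domain* is a compact region, possibly disconnected, with smooth boundary contained in $\Omega_c$.

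**Lemma 6.** *Let $v$ be available and $t>0$. On any compact set where it is defined, the time-$t$ map of $v$ is a $C^1$-limit of maps $h_u$. If $v$ points strictly inward along the boundaries of finitely many domains, these maps can be chosen to send each domain into its interior.*

*Proof.* Approximate $v$ by some $v'\in\mathfrak g_c$ near the relevant trajectories and boundaries. The flow of $v'$ has the stated properties. By the Trotter and commutator product formulas, it is a $C^1$-limit of compositions of flows of generators; see, e.g., [15] for this standard argument. Each such composition is a map $h_u$. ∎

We use polar coordinates $x=r\theta$. For a function $a$ on $S$, the symbol $\nabla_Sa$ also denotes the field $\dot r=0$, $\dot\theta=\nabla_Sa$.

**Proposition 7.** *The following hold:*

1. *For $a\in E_\ell(\mu)$ and smooth $f$, the fields $f(r)a(\theta)\partial_r$ and $\nabla_Sa$ are available. In particular, so is $f(r)\partial_r$.*
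2. *If $E_1(\mu)=\mathcal H_1$, every smooth vector field on $\Omega_c$ is available.*

*Proof.* Let $\Phi_k(x):=\int|x-y|^{2k}d\mu(y)$. Cutting off the gain $-2kr^{2k-2}$ shows that $\nabla\Phi_k$ is available. In particular, so is the Euler field $\mathsf e:=r\partial_r=\frac12\nabla\Phi_1$.

Brackets with $\mathsf e$ separate homogeneous components. The top component of $\nabla\Phi_k$ is $2kr^{2k-2}\mathsf e$. By density, $f(r)\mathsf e$ is available for every smooth $f$.

Let $r^d\alpha(\theta)$, $d\ge1$, be a homogeneous component of some $\Phi_k$, and put $w=d-2$. Its gradient
$$d\,r^w\alpha\,\mathsf e+r^w\nabla_S\alpha$$
is available. Moreover,
$$[f\mathsf e,\,r^w\alpha\,\mathsf e]=(wf-rf')\,r^w\alpha\,\mathsf e,\qquad [f\mathsf e,\,r^w\nabla_S\alpha]=wf\,r^w\nabla_S\alpha.\tag{6}$$
The operator $\operatorname{ad}(r^{-1}\mathsf e)\operatorname{ad}(r\mathsf e)$ multiplies the two summands of the gradient by the distinct numbers $(w-1)(w+2)$ and $w(w+1)$. Each summand is therefore available. By (6), so are $f(r)\alpha\,\partial_r$ and $\nabla_S\alpha$. When $d$ is odd, so is $f(r)\nabla_S\alpha$.

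Let $F$ be the span of the constants and all these functions $\alpha$. Since $\Delta\Phi_k=2k(2k+n-2)\Phi_{k-1}$, the space $F$ is invariant under $\Delta_S$. Suppose that $P\in\mathcal H_\ell$ is orthogonal to $F$. Then $P(\partial)\Phi_k(0)=0$ for all $k$, and (3) gives $\int|y|^{2j}P\,d\mu=0$ for all $j$. Hence $E_\ell(\mu)\subset F$, which proves part 1.

Now let $E_1(\mu)=\mathcal H_1$. The identity $[a\partial_r,\,fb\,\partial_r]=f'ab\,\partial_r$ and density show that $g\,\partial_r$ is available for every smooth $g(r,\theta)$. A linear function $a$ is odd, so it is a combination of functions $\alpha$ with $d$ odd. Thus $r\nabla_Sa$ is available, and so is
$$[g\,\partial_r,\,r\nabla_Sa]+r(\nabla_Sa\cdot\nabla_Sg)\,\partial_r=g\,\nabla_Sa.$$
The fields $\nabla_Sa$, with $a$ linear, span every tangent space of $S$. This proves part 2. ∎

### B. Comparison with the true system

A sequence of trajectories $X^k$ of (2) starting from $\mu$ is **quiet** if $\sup_t\|X^k_t-\mathrm{id}\|_{L^1(\mu)}\to0$. We refer to it by its final distributions $\mu_k$. A **round** is one application of a $c$-gain to the true system (2).

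**Lemma 8.** *Let $(\mu_k)$ be quiet. Suppose that a part $\gamma_k$ of $\mu_k$, called the core, is supported in $B_{c+o(1)}$ and has mass at least $1-p_k$, where $0<p_k\to0$. Fix finitely many $c$-gains and integers $j_k=o(1/p_k)$. Prolong the $k$th trajectory by at most $j_k$ rounds using these gains. Then, uniformly over the choice of rounds:*

1. *The prolonged sequence is quiet, and the agents of the core move by $o(1)$.*
2. *A round with gain $u$ acts by a map that differs from $h_u$ by $o(1)$ in $C^1(\mathbb R^n)$. In particular, it multiplies the density bound by at most a constant.*

*Proof.* While the core stays in $B_{3c/2}$, its agents do not interact with one another, so their speed is at most $Cp_k$. All other agents have speed at most $C$. This gives part 1. The current distribution thus stays within $o(1)$ of $\mu$ in $W_1$. The true and frozen velocity fields then differ by $o(1)$ in $C^1$, which gives part 2. ∎

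**Lemma 9.** *In the setting of Lemma 8, let $U\subset\mathcal R$ be domains. Suppose that for each $y\in\mathcal R\setminus\operatorname{int}U$, some available field points strictly inward along $\partial\mathcal R$ and $\partial U$ and carries $y$ into $\operatorname{int}U$. Then, for large $k$, $O(\log(1/p_k))$ rounds bring into $U$ all but $p_k^8$ of the mass that was in $\mathcal R$. Agents that start in a component of $U$ end in that component.*

*Proof.* For each $y$, Lemma 6 gives a map $h_u$ that sends $\mathcal R$ and each component of $U$ into its own interior, and a compact neighborhood of $y$ into $\operatorname{int}U$. Finitely many of these neighborhoods, say $J$, cover $\mathcal R\setminus\operatorname{int}U$. By Lemma 8, the corresponding rounds have the same properties for large $k$. In each round, use the neighborhood that holds the most uncaptured mass. The uncaptured mass is then multiplied by at most $1-1/J$. ∎

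## IV. Path-controllability

### A. Halos

We keep the measure $\mu$ of Section III. The first step is to eject a small mass with a controlled tail.

**Lemma 10.** *There are constants $r_0\ge2$ and $R_0>35r_0$, and a quiet sequence $(\mu_k)$ with $\|\mu_k\|_\infty\le\|\mu\|_\infty$, such that $p_k:=\mu_k(|x|>r_0)$ satisfies*
$$0<p_k\to0,\qquad\mu_k(|x|>10r_0)\ge p_k^2,\qquad\mu_k(|x|>R_0)\le p_k^8 .$$

The proof is in the Appendix. From now on, $c:=5r_0$ and $\mathcal R:=\{5c\le|x|\le7c\}$.

**Definition 3.** A **halo sequence** is a quiet sequence with a decomposition into nonnegative measures
$$\mu_k=\gamma_k+m_k\sigma_k+\lambda_k$$
such that $\gamma_k$ is supported in $B_{c+o(1)}$, $\sigma_k$ is a probability measure on $\mathcal R$, and
$$0<m_k\to0,\qquad|\lambda_k|=o(m_k^2),\qquad m_k\log\|\mu_k\|_\infty\to0 .$$
We call $\lambda_k$ the debris. A **halo** is a weak limit of $\sigma_k$ along a halo sequence.

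Lemma 8 applies to any halo sequence, with $p_k=2m_k$.

**Lemma 11.** *The set of halos is nonempty and weakly closed. It is invariant under the forward flow of any available field that points strictly inward along $\partial\mathcal R$.*

*Proof.* Start from the sequence of Lemma 10. Apply Lemma 9, with $r_0$-gains, to the domains
$$B_{5r_0}\cup\{10r_0\le|x|\le R_0\}\subset B_{R_0}.$$
Given $y$, pick $s\in(5r_0,10r_0)$ with $s\ne|y|$. A suitable field is $f(r)\partial_r$, with $f<0$ on $[5r_0,s)$ and at $R_0$, and $f>0$ on $(s,10r_0]$.

One more round, again approximating a radial flow, keeps $B_{5r_0}$ inside itself and moves the outer component into $\mathcal R$. The mass $m_k$ now in $\mathcal R$ lies between $p_k^2-p_k^8$ and $p_k$. The mass outside $B_c\cup\mathcal R$ is at most $2p_k^8$, and the density is at most $p_k^{-C}$. This is a halo sequence.

Closedness follows by a diagonal argument. Invariance follows from closedness and Lemmas 6 and 8. ∎

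The ejected mass may be concentrated at points where the available fields degenerate. The density bound lets us spread it. We write $\bar\sigma$ for the image of a halo $\sigma$ under $x\mapsto x/|x|$.

**Lemma 12.** *Let $F$ be a finite set of spherical harmonics of positive degree, with $\nabla_Sa$ available for each $a\in F$. Then some halo satisfies $\int a\,d\bar\sigma=0$ for all $a\in F$.*

*Proof.* Fix $\eta>0$. For $a\in\pm F$ of degree $\ell$, the field $-\nabla_Sa/(\ell(\ell+n-2))$ is tangent to $\partial\mathcal R$ and has divergence $a(\theta)$. Add to it a small positive multiple of $(6c-r)\partial_r$, and apply Lemma 6 with a small time $s$. We obtain $c$-gains $u_a$ such that
$$h_{u_a}(\mathcal R)\subset\operatorname{int}\mathcal R,\qquad\log\det Dh_{u_a}>s\,(a-\eta/2)\ \text{ on }\mathcal R .$$

Take a halo sequence. As long as $\int a\,d\bar\sigma_k>\eta$ for some $a\in\pm F$, apply a round with $u_a$. Under a diffeomorphism $h$, the entropy $-\int\sigma_k\log\sigma_k$ increases by $\int\log\det Dh\,d\sigma_k$. Within the range of Lemma 8, each round therefore gains at least $s\eta/2$.

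The entropy starts at no less than $-\log(\|\mu_k\|_\infty/m_k)$, and it cannot exceed $\log\operatorname{vol}\mathcal R$. The difference is $o(1/m_k)$. The procedure thus stops within $o(1/m_k)$ rounds, as Lemma 8 requires, and the result is again a halo sequence. Any of its limits has $|\int a\,d\bar\sigma|\le\eta$ for all $a\in F$. Let $\eta\to0$ and use closedness. ∎

### B. Reaching a distribution with $E_1=\mathcal H_1$

**Proposition 13.** *Let $\mu_0\in\mathcal D$ be fully asymmetric, and let $\epsilon>0$. There is a trajectory from $\mu_0$ with $\sup_t\|X_t-\mathrm{id}\|_{L^1(\mu_0)}<\epsilon$ whose final distribution $\mu$ has $E_1(\mu)=\mathcal H_1$.*

*Proof.* Take $L$ and $\epsilon_0$ from Lemma 4, and assume $\epsilon<\epsilon_0$. Among the trajectories that obey the stated bound, choose one whose final distribution $\mu$ maximizes $\sum_{\ell\le3L}\dim E_\ell(\mu)$. We apply the preceding results to this $\mu$.

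We claim that every halo $\sigma$ satisfies
$$\int f(|y|)\,Z_\ell^{y/|y|}\,d\sigma(y)\in E_\ell(\mu)\qquad\text{for }\ell\le3L,\ f\in C_c(4c,\infty).\tag{7}$$
This vector is the limit of $m_k^{-1}\int f(|y|)Z_\ell^{y/|y|}d\mu_k\in E_\ell(\mu_k)$. Also, for each $j$, every element of $E_j(\mu)$ is a limit of elements of $E_j(\mu_k)$. If (7) failed, the sum of dimensions would therefore be strictly larger at $\mu_k$ for large $k$. Since $(\mu_k)$ is quiet, the concatenated trajectory from $\mu_0$ to $\mu_k$ still obeys the bound. This contradicts maximality.

By Proposition 7 and Lemma 12, there is a halo $\sigma$ such that $\bar\sigma$ annihilates $E_\ell(\mu)$ for $1\le\ell\le3L$. For these $\ell$, the vector $\int Z_\ell^\theta\,d\bar\sigma$ is orthogonal to $E_\ell(\mu)$, and it lies in $E_\ell(\mu)$ by (7). It is thus zero. Hence $\bar\sigma$ agrees with the uniform measure on polynomials of degree at most $3L$.

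Let $a\in\bigoplus_{j\le L}E_j(\mu)$, scaled so that $|a|<c$. The field $(6c+a(\theta)-r)\partial_r$ is available and points strictly inward along $\partial\mathcal R$. Letting time tend to infinity in Lemma 11, we find that the image of $\bar\sigma$ under $\theta\mapsto(6c+a(\theta))\theta$ is a halo. Apply (7) to this halo, with $f(r)=(r-6c)^2$ on $[5c,7c]$. For $\ell\le L$, this gives
$$\pi_\ell(a^2)=\int a(\theta)^2Z_\ell^\theta\,d\bar\sigma(\theta)\in E_\ell(\mu).$$
Polarization and Lemma 4 complete the proof. ∎

### C. A rigid formation of clusters

In this subsection, $E_1(\mu)=\mathcal H_1$, so all smooth fields on $\Omega_c$ are available.

**Lemma 14.** *For each $q\geq 1$ there are weights $\kappa_1,\dots,\kappa_q>0$, of sum one, with the following property. For any distinct $z_1,\dots,z_q\in\Omega_c$ and any $\delta>0$, there is a quiet sequence*
$$\mu_k=\gamma_k+m_k\sum_{i=1}^q\sigma_k^i+\lambda_k$$
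*such that:*

- *$\operatorname{supp}\gamma_k\subset B_{c+1}$ and $\operatorname{supp}\sigma_k^i\subset z_i+B_\delta$;*
- *$\sum_i|\sigma_k^i|=1$ and $|\sigma_k^i|\to\kappa_i$;*
- *$0<m_k\to0$ and $|\lambda_k|=o(m_k^2)$.*

*Proof.* By Lemmas 11 and 12, there is a halo $\sigma$ on the sphere of radius $6c$ such that $\bar\sigma$ agrees with the uniform measure on polynomials of degree at most $q$. Its support has more than $q$ points. Otherwise, a product of at most $q$ factors $1-\theta\cdot\theta_i$ would vanish on the support of $\bar\sigma$ and have positive mean.

Choose disjoint closed balls $U_1,\dots,U_q\subset\operatorname{int}\mathcal R$ centered at support points, and apply Lemma 9 with $U=\bigcup U_i$. To obtain the required field, join $y$ to $U$ by an embedded arc, and patch its tangent with the inward normals. Add the uncaptured mass to the debris. The fraction of the halo in $U_i$ has lower limit at least $\sigma(\operatorname{int}U_i)>0$. Passing to a subsequence defines the $\kappa_i$.

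Finally, $\Omega_c$ is connected and $n\ge2$. A composition of flows on $\Omega_c$ therefore sends each $U_i$ into $z_i+B_{\delta/2}$. One more round approximates it. ∎

**Lemma 15.** *Let $\hat X$ be a centered path for $\mu$, and let $\eta>0$. There are $d\ge1$ and polynomials $\phi_t$ of degree at most $d$, with piecewise continuous coefficients, such that the flow $Y_t$ of $\nabla\phi_t$ is defined on $B_{c+1}$ for all $t\in[0,T]$ and*
$$\int Y_t\,d\mu=0,\qquad\|Y_t-\hat X_t\|_{L^1(\mu)}<\eta .$$

The proof is in the Appendix. We now use the clusters to produce the field $\nabla\phi_t$.

**Proposition 16.** *If $E_1(\mu)=\mathcal H_1$, system (2) is approximately path-controllable from $\mu$.*

*Proof.* It suffices to track a flow $Y_t$ given by Lemma 15. Choose $R\ge c+2$ with $Y_t(B_{c+1})\subset B_{R-1}$ for all $t$.

*Step 1: the formation.* Let $V$ be the span of the polynomials $|x-z|^{2j}$, for $z\in\mathbb R^n$ and $0\le j\le d$. It is invariant under similarities, and hence under differentiation. By (3), it contains all polynomials of degree at most $d$.

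Put $q=\dim V+5$, and take the weights $\kappa_i$ of Lemma 14. A generic configuration $z$ with $\sum\kappa_iz_i=0$ has these properties:

- (a) The polynomials $|x-z_i|^{2j}$, $0\le j\le d$, span $V$.
- (b) The points $z_i$ affinely span $\mathbb R^n$.
- (c) The numbers $0$, $|z_i|$ and $d_{ij}:=|z_i-z_j|$, $i<j$, are all distinct.

Indeed, (a) and (b) are generic and translation invariant, and for (c) any four of the points can be chosen freely. Dilate $z$ so that the numbers in (c) differ by more than $10R$. Let $O$ be the orbit of $z$ under the orthogonal group, and define
$$\mathcal E(\zeta):=\tfrac14\sum_{i<j}\kappa_i\kappa_j\big(|\zeta_i-\zeta_j|^2-d_{ij}^2\big)^2 .$$
By (b), the complete framework on $z$ is infinitesimally rigid [16]. The Hessian of $\mathcal E$ is thus nondegenerate normal to its zero set. Near $O$, this gives $c_0\mathcal E\le|\nabla\mathcal E|^2\le C\mathcal E$ with $c_0>0$.

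*Step 2: the gain.* Let $\chi$ be smooth, equal to $1$ on $[-2R,2R]$, and supported in $[-3R,3R]$. Set
$$u_0(r):=\sum_{i<j}\chi(r-d_{ij})\,(r^2-d_{ij}^2).$$
By (a), for $\zeta$ near $O$ and $\psi\in V$, there are even polynomials $g_i$ of degree at most $2d-2$ such that
$$\sum_i\kappa_i\,g_i(|\zeta_i-x|)\,(\zeta_i-x)=\nabla\psi(x)\quad\text{for all }x.\tag{8}$$
We take the least-norm solution, which is linear in $\psi$ and smooth in $\zeta$. Set $u_1(r):=\sum_i\chi(r-|z_i|)\,g_i(r)$.

Start from a state given by Lemma 14, and drop the index $k$. Let $\Xi_t$ be the subsequent flow, which transports $\gamma$, $\sigma^i$ and $\lambda$. Put $\zeta_i(t):=\Xi_t(z_i)$. Let $\bar z(t)$ be the centroid of $\sum_i\sigma^i$, and let $\langle\cdot\rangle$ denote the average over the current core. Choose $\psi_t\in V$ with
$$\nabla\psi_t=\nabla\phi_t-\langle\nabla\phi_t\rangle+\bar z,$$
form $u_1$ from $(\zeta(t),\psi_t)$, and apply
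$$u=\frac{u_0}{\delta m^2}+\frac{u_1}{m}.\tag{9}$$
While $\zeta$ is near $O$, this is a locally Lipschitz equation for $\Xi_t-\mathrm{id}\in C_b(\mathbb R^n;\mathbb R^n)$. Evaluating (9) along its solution gives an open-loop gain.

*Step 3: estimates.* Let $\rho(t)$ be the largest distance from an agent of a cluster $\sigma^i$ to the corresponding point $\zeta_i$. Let $e(t):=\sup_{B_{c+1}}|\Xi_t-Y_t|$. We work on the maximal interval on which $\rho$, $\mathcal E(\zeta)$, $|\bar z|$ and $e$ stay below a small constant $\beta$. All constants are independent of $\delta$ and $k$, and $k$ is taken large after $\delta$ is fixed.

On this interval, $\zeta$ is near $O$ and the core lies in $B_R$. Apart from the debris, $u_0$ therefore acts only between different clusters, and $u_1$ acts only between clusters and the core. The debris contributes at most $C|\lambda|/(\delta m^2)=o(1)$ to any velocity.

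A point $x$ within $\rho$ of $\zeta_i$ obeys
$$m\dot x=\delta^{-1}F_i(x)+O(1),\qquad F_i(x):=\sum_{j\ne i}\int\big(|y-x|^2-d_{ij}^2\big)(y-x)\,d\sigma^j(y).$$
The matrix $DF_i$ is close to $-2\sum_j\kappa_j(\zeta_j-\zeta_i)(\zeta_j-\zeta_i)^\top$, which is uniformly negative definite by (b). Hence, with some $c_1>0$,
$$m\tfrac d{dt}|x-\zeta_i|\le-c_1\delta^{-1}|x-\zeta_i|+C.$$
Since $\rho(0)\le\delta$, we get $\rho=O(\delta)$.

It follows that $F_i(\zeta_i)=-\kappa_i^{-1}\nabla_{\zeta_i}\mathcal E+O(\delta)$. Hence, with some $c_2>0$,
$$m\dot{\mathcal E}\le-c_2\delta^{-1}\mathcal E+C\sqrt{\mathcal E}.$$
Since $\mathcal E$ vanishes initially, $\mathcal E=O(\delta^2)$.

By (8), the velocity on $B_R$ is $\nabla\psi_t+O(\delta)$. The total momentum is zero, and that of the debris is $o(1)$. Therefore
$$m\dot{\bar z}=-|\gamma|\,\bar z+O(\delta).$$
Since $\bar z(0)=O(\delta)$, we get $\bar z=O(\delta)$.

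Finally, $\int\nabla\phi_t(Y_t)\,d\mu=0$, and the initial cores converge weakly to $\mu$. Thus $\langle\nabla\phi_t\rangle=O(e)+o(1)$, uniformly in $t$. Gronwall's inequality gives $e=O(\delta)$.

For small $\delta$, none of the four quantities reaches $\beta$, so the estimates hold on $[0,T]$. The clusters stay bounded and have mass $o(1)$. The mass of the debris times its displacement is at most $CT|\lambda|/(\delta m^2)=o(1)$.

Let $\Psi_k$ be the final map of the quiet trajectory. Since $Y_t$ is uniformly Lipschitz on $B_{c+1}$, we conclude that
$$\sup_t\|\Xi_t\circ\Psi_k-Y_t\|_{L^1(\mu)}\le C\delta+o(1).$$
It remains to run the quiet trajectory on a short initial interval, and $\Xi$ on the rest of $[0,T]$. ∎

*Proof of Theorem 1.* Assume condition 1, and fix $\hat X$ and $\epsilon$. Let $\Psi$ be the final map of the trajectory in Proposition 13, and let $\mu=\Psi_\#\mu_0$. Then
$$\tilde X_t:=\mathrm{id}+(\hat X_t-\mathrm{id})\circ\Psi^{-1}$$
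is a centered path for $\mu$, and $\|\tilde X_t\circ\Psi-\hat X_t\|_{L^1(\mu_0)}<\epsilon$. Move from $\mu_0$ to $\mu$ in a short time, and then track $\tilde X$ within $\epsilon$ by Proposition 16. By uniform continuity of $\hat X$, the total error is below $3\epsilon$. This proves condition 2.

Assume condition 2. Since $\mu_0$ has no atoms, any target in condition 3 equals $F_\#\mu_0$ for some $F\in L^1(\mu_0;\mathbb R^n)$ of mean zero. Tracking the segment from $\mathrm{id}$ to $F$ gives condition 3.

Suppose that condition 1 fails. By Proposition 5, there is a unit vector $v$ such that every reachable distribution satisfies
$$\int f(|y|)\,v\cdot y\,d\mu_t=0\qquad\text{for all }f\in C_c(0,\infty).$$
These identities pass to weak limits, and $\frac23\delta_v+\frac13\delta_{-2v}$ violates them. So condition 3 fails.

The statement for $n=2,3$ is Lemma 3. ∎

## V. Conclusions

We have characterized the bounded, compactly supported densities from which one radial interaction law gives approximate path-controllability at a fixed centroid. In dimensions two and three, they are the densities without orthogonal symmetry. For such densities, the controller needs to know neither the number of agents nor the graph, provided that the formation starts near the density and the graph remains a sufficiently good expander.

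Three questions are left open. We do not know whether the absence of symmetry suffices for $n\ge4$. When $\mathcal A(\mu_0)$ is a proper subalgebra, we have not shown that Proposition 5 describes the whole closure of the reachable set. Finally, our construction gives no useful bound on the size of the gain.

## Appendix

### Proof of Lemma 3

If an orthogonal map $g\ne I$ preserves $\mu_0$, then $\mathcal A:=\mathcal A(\mu_0)$ consists of $g$-invariant functions. It therefore misses some linear function.

Conversely, let $n\le3$ and $\mathcal A\not\supset\mathcal H_1$. It suffices to find an orthogonal map $g\ne I$ that fixes every element of $\mathcal A$. Indeed, $P\circ g-P$ is then orthogonal to $E_\ell(\mu_0)$ for every $P\in\mathcal H_\ell$, so $\mu_0$ and $g_\#\mu_0$ have the same moments.

By the spherical version of (5), $\mathcal A$ is closed under $(a,b)\mapsto\nabla_Sa\cdot\nabla_Sb$. Let $s$ be the largest dimension of $\{\nabla_Sa(\theta):a\in\mathcal A\}$, over $\theta\in S$. If $s=0$, every $g$ works.

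*Case $s=n-1$* (compare [10, Theorem B]). Choose $a_1,\dots,a_{n-1}\in\mathcal A$ such that the matrix $\Gamma=(\nabla_Sa_i\cdot\nabla_Sa_j)$ has determinant $\omega\not\equiv0$. The set $S'=\{\omega\ne0\}$ is open and has full measure.

If $\mathcal A$ separated the points of $S'$, the Stone–Weierstrass theorem would make $\omega\mathcal A$ dense in $C_0(S')$. Then $\mathcal A$ would be dense in $L^2(S)$, and $\mathcal H_1=\pi_1\mathcal A\subset\mathcal A$. So there are distinct points $\theta,\theta'\in S'$ at which all elements of $\mathcal A$ agree.

The $a_i$ are analytic coordinates near both points. The coordinate vector fields are $\sum_j(\Gamma^{-1})_{ij}\nabla_Sa_j$, and they preserve $\mathcal A[1/\omega]$. Each $b\in\mathcal A$ thus has the same Taylor series at $\theta$ and $\theta'$ in these coordinates. The local map that matches the coordinates preserves every $b\in\mathcal A$, including the entries of $\Gamma$. It is therefore a local isometry, and extends to an orthogonal map $g\ne I$. By analyticity, $g$ fixes $\mathcal A$.

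*Case $n=3$, $s=1$.* Choose $a\in\mathcal A$ and a point where $\nabla_Sa\ne0$. Near this point, every element of $\mathcal A$ is a function of $a$. This includes $|\nabla_Sa|^2$ and $\Delta_Sa$. The level curves of $a$ are therefore parallel, and each has constant geodesic curvature $\operatorname{div}(\nabla_Sa/|\nabla_Sa|)$. They are thus arcs of circles with a common axis. By analyticity, the rotations about this axis fix $\mathcal A$. ∎

### Proof of Lemma 10

We use repulsive gains $u=-w$ with a threshold $\tau>0$. Here $w$ is smooth and nondecreasing, vanishes exactly on $[0,\tau]$, and equals $1$ beyond $\tau+1$. The velocity
$$v(x)=\int w(|x-y|)(x-y)\,d\mu_t(y)$$
has nonnegative divergence, so the density bound is preserved.

Define the *effort* $I(t)$ by $\dot I=\iint w\,|x-y|\,d\mu_td\mu_t$, where $w$ is evaluated at $|x-y|$. The effort bounds the $L^1$ displacement. For a convex function $\varphi$,
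$$\frac d{dt}\int\varphi\,d\mu_t=\frac12\iint w\,\big(\nabla\varphi(x)-\nabla\varphi(y)\big)\cdot(x-y)\,d\mu_td\mu_t\ge0.\tag{10}$$
Differentiability almost everywhere suffices here, since $\mu_t$ has a density. Taking for $\varphi$ the distance to the convex hull of the support at a later time shows that this hull is nondecreasing.

If the diameter of the support exceeds $\tau$, it tends to infinity. To see this, let $W(r)=\int_0^rsw(s)\,ds$ and $Q=\iint W(|x-y|)\,d\mu_td\mu_t$. Then $Q(0)>0$ and $\dot Q=2\int|v|^2d\mu_t\ge0$. Consequently,
$$\frac d{dt}\int|x|^2d\mu_t=\iint w\,|x-y|^2\,d\mu_td\mu_t\ge2Q(0).$$

*Step 1: increasing the diameter with little effort.* Let $\delta$ be less than a tenth of the initial diameter. When the diameter is $D\le50$, use the threshold $\tau=D-\delta$ until the diameter is $D+\delta$. Let $H$ be the convex hull of the support at the end of this stage, and set
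$$\varphi(x):=\Big(\max_{y'\in H}|x-y'|-\tau\Big)_+ .$$

Let $x,y\in H$ with $|x-y|>\tau$, and let $y'\in H$ be farthest from $x$. Where $\varphi$ is differentiable, $\nabla\varphi(x)=(x-y')/|x-y'|$. Moreover,
$$2(x-y')\cdot(x-y)\ge2(D-\delta)^2-(D+\delta)^2 .$$
This gives $\nabla\varphi(x)\cdot(x-y)\ge|x-y|/6$. By (10), the effort of the stage is at most $6\int\varphi\,d\mu_t$, evaluated at its end.

On $H$, we have $\varphi\le2\delta$, and $\varphi$ vanishes at points more than $2\delta$ from $\partial H$. Since $H$ is convex and has diameter at most $51$, the remaining layer has volume $O(\delta)$. By the density bound, the stage costs $O(\delta^2)$. After $O(1/\delta)$ stages, the diameter lies in $(50,51]$, and the total effort is $O(\delta)$.

*Step 2: choosing the stopping time.* Reset the clock and use the threshold $\tau=50$. The centroid is $0$, so $|v(x)-x|\le51$. Any agent with $|x|\ge102$ therefore satisfies
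$$\tfrac12|x|\le\tfrac d{dt}|x|\le\tfrac32|x|.\tag{11}$$
The diameter is unbounded, so a positive mass escapes to infinity, and the effort is unbounded. Let $t_*$ be the time at which the effort of this step equals $\delta$.

Write $M_t(r):=\mu_t(|x|>r)$, and set $M_t(102)=0$ for $t\le0$. By Markov's inequality, $M_t(2)\le C\delta$ for $0\le t\le t_*$. By (11),
$$M_t(1020)\ge M_{t-5}(102),\qquad M_t(102e^{8i})\le M_{t-5i}(102).\tag{12}$$
Put $R_0=102e^{32}$ and $\beta_j:=M_{t_*-5j}(102)$ for $j\ge0$. This sequence is nonincreasing and eventually zero. There are two cases.

Suppose first that $\beta_{j+1}>\beta_j^2$ for some $j$, and take the largest such $j$. Stop at $t=t_*-5j$, and set $r_0=102$ and $p=\beta_j$. By (12) and the choice of $j$,
$$M_t(10r_0)\ge\beta_{j+1}>p^2,\qquad M_t(R_0)\le\beta_{j+4}\le\beta_{j+1}^8\le p^8 .$$

Otherwise, $\beta_j\le\beta_0^{2^j}$ for all $j$. Stop at $t=t_*$, and set $r_0=2$ and $p=M_t(2)$. Then $M_t(R_0)\le\beta_4\le p^8$. For $\varphi=\frac12(|x|-20)_+^2$, we have
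$$\big(\nabla\varphi(x)-\nabla\varphi(y)\big)\cdot(x-y)\ge|x-y|\,(|x-y|-40).$$
For small $\delta$, we also have $\beta_0\le M_t(20)\le\frac12$. So (10) and (12) yield
$$\delta\le\int\varphi\,d\mu_t\le102^2M_t(20)+\sum_{j\ge0}\big(102e^{8(j+1)}\big)^2\beta_j\le C\,M_t(20).$$
Since $p\le C\delta$, it follows that $M_t(10r_0)\ge p^2$ for small $\delta$.

In both cases, $0<p\le C\delta$ and the total effort is $O(\delta)$. One of the cases occurs along a sequence $\delta_k\to0$, which proves the lemma. ∎

### Proof of Lemma 15

We follow the idea, used in [7], [8], of collapsing the measure to small clusters and then moving them. Fix $\eta'>0$.

Tile $\mathbb R^n$ by cubes of side $h<\eta'$ centered at the points of $h\mathbb Z^n$. Let $Q_i$ be the finitely many cubes of positive mass. As $h\to0$, conditional expectation on the cubes converges to the identity, uniformly on compact subsets of $L^1(\mu)$. For small $h$ and $t_0$, there are therefore smooth curves $\xi_i(t)$, equal to the center of $Q_i$ for $t\le t_0$, such that
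$$\sup_t\Big\|\sum_i\xi_i(t)\mathbf 1_{Q_i}-\hat X_t\Big\|_{L^1(\mu)}<\eta' .$$
Since $n\ge2$, a small perturbation makes the points $\xi_i(t)$ distinct at every time. Choose $\beta<\eta'$ so that their mutual distances always exceed $4\beta$.

On $[0,t_0]$, use the potential $A\sum_j\cos(2\pi x^j/h)$, where $x^j$ are the coordinates of $x$. Its gradient flow preserves each cube. For large $A$, it brings all but an arbitrarily small mass within $\beta$ of the centers.

On $[t_0,T]$, use the potential
$$\sum_i\chi\big((x-\xi_i(t))/\beta\big)\;\dot\xi_i(t)\cdot(x-\xi_i(t)),$$
where $\chi$ is smooth, equals $1$ on $B_1$, and is supported in $B_2$. Its gradient flow translates the ball of radius $\beta$ about each $\xi_i$. The remaining mass stays in a ball independent of $A$. For large $A$, the tracking error is thus $O(\eta')$.

Next, approximate these potentials in $C^1$ on a large ball by polynomials of bounded degree, piecewise constant in time. By Gronwall's inequality, the new flow $Y_t$ is defined on $B_{c+1}$ and still has error $O(\eta')$.

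Its mean $\bar Y_t=\int Y_t\,d\mu$ is $O(\eta')$, and $Y_t-\bar Y_t$ is the gradient flow of the polynomial $\phi_t(x+\bar Y_t)-\dot{\bar Y}_t\cdot x$. Taking $\eta'$ small proves the lemma. ∎
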